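\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\res}{\operatorname{res}}
\newcommand{\reg}{\operatorname{regret}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}

\title{Online Convex Optimization with Equilibrium Constraints:\\ Minimax Regret with a Small Violation at Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over the solution set of an unknown monotone variational inequality. The operator is observed once per round, at the decision played, with noise of size $\nu$. Every decision must have residual at most $\delta$. The model covers linear constraints with random data, fixed point sets of nonexpansive mappings and equilibria of monotone games. For $G$-Lipschitz losses on a set of diameter $D$, we prove that the minimax regret over $N$ rounds is
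\[
GD\min\Big\{N,\ \sqrt N+\frac D\delta+\frac{\nu^2D}{\delta^3}\Big\},
\]
up to constants and polylogarithmic factors in the last two terms. The upper bound is independent of the dimension and needs no Slater point, error bound or strong monotonicity. It rests on a multiscale averaging of past iterates, which is both dissipative and stable under persistent perturbations. Applied to the online semi-proximal alternating direction method of multipliers, this averaging keeps the ${\rm O}(\sqrt N)$ regret and reduces the constraint violation at round $k$ to ${\rm O}((k^{-1}+N^{-1/2})\log^2N)$. Without it, the violation can stay of order $N^{-1/4}$.
\end{abstract}

\section{Introduction}

In online convex optimization, a player selects a decision $u^t$ at round $t$ and is then shown a convex loss $f_t$. After $N$ rounds the player is compared with the best point of a feasible set $S^*$:
\begin{equation}\label{regret}
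\reg_N=\sum_{t=1}^Nf_t(u^t)-\min_{u\in S^*}\sum_{t=1}^Nf_t(u).
\end{equation}
Projected gradient steps give regret ${\rm O}(\sqrt N)$. When projecting onto $S^*$ is expensive, one replaces the projection by a single step of a splitting method and tolerates some infeasibility.

For the constraint $Ax+Bz=c$, this leads to the online alternating direction method of Wang and Banerjee \cite{WB} and to its semi-proximal version, Online-spADMM, of Zhang, Xiao, Wu and Zhang \cite{ZXWZ}. Both have ${\rm O}(\sqrt N)$ regret and an ${\rm O}(\sqrt N)$ sum of squared violations. This allows a violation of order $N^{-1/4}$ in a typical round. The authors of \cite{ZXWZ} also ask what happens when $A,B,c$ change with time. Behind these results lies a general question. How close to feasibility can a player stay at \emph{every} round, if the constraint is seen only through one, possibly noisy, evaluation per round?

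We answer this question for monotone equilibrium constraints. Let $K$ be a known compact convex set of diameter at most $D$ in a Euclidean space, and let $\Pi$ be the projection onto $K$. For an unknown mapping $F$ on $K$, put
\begin{equation}\label{model}
S^*=\{u\in K:\langle F(u),u'-u\rangle\ge0\ \ \forall u'\in K\},\qquad
\res(u)=\|u-\Pi(u-F(u))\|.
\end{equation}
The set $S^*$ is the zero set of the natural residual $\res$. After playing $u^t\in K$, the player receives $f_t$ and the vector $F(u^t)+\xi_t$, and learns nothing else about $F$.

\begin{assumption}\label{ass}
The following hold with known constants $G>0$, $\nu\ge0$ and $\mu\in[0,G/D]$.
\begin{itemize}
\item[(a)] $F$ is monotone and $\frac12$-Lipschitz on $K$.
\item[(b)] $\|\xi_t\|\le\nu$, and $\xi_t$ has mean zero given $u^t$ and the past.
\item[(c)] The losses are fixed in advance but otherwise arbitrary. They are $\mu$-strongly convex (convex if $\mu=0$) on a neighborhood of $K$, with subgradients of norm at most $G$ on $K$.
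\end{itemize}
\end{assumption}

The constant $\frac12$ only fixes the scale of $F$. We call an algorithm \emph{$\delta$-feasible} if, on every such instance and from every given initial point $u^1\in S^*$,
\[
\Prob\big(\res(u^t)\le\delta\ \text{ for all }t\le N\big)\ge 3/4 .
\]
Throughout, $N\ge2$ and $0<\delta\le D/4$. Three examples show the scope of the model.

\begin{example}
Let $T:K\to K$ be nonexpansive and $F=(I-T)/4$. Then $S^*$ is the fixed point set of $T$, and $\res(u)=\|u-Tu\|/4$.
\end{example}

\begin{example}
Let $F$ be a multiple of the gradient of a smooth convex function, observed through stochastic gradients. The player then learns among the minimizers of that function over $K$. If $F$ is the pseudo-gradient of a smooth monotone game, the player learns among its Nash equilibria.
\end{example}

\begin{example}
Consider the constraints $Ax+Bz=c$ and $s=(x,z)\in U$, where $U$ is compact and convex with diameter $r>0$ and contains a feasible point $\widehat s$. Scale $E=(A,B)$ so that $\|E\|\le\frac12$, and put
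\[
K=U\times\{y:\|y\|\le r\},\qquad F(s,y)=(E^*y,\ c-Es),\qquad D=\sqrt5\,r .
\]
Then $(\widehat s,0)\in S^*$ and $\|F\|\le D/2$ on $K$. For $u=(s,y)\in K$ and $\|y'\|\le r$, the projection inequality gives
\[
\langle y',Es-c\rangle=\langle F(u),u-(\widehat s,y')\rangle\le\tfrac32D\res(u).
\]
Hence $\|Ax+Bz-c\|\le4\res(u)$. If the data $(E_t,c_t)$ of round $t$ are independent and bounded with mean $(E,c)$, then $(E_t^*y^t,\,c_t-E_ts^t)$ is admissible feedback.
\end{example}

Most work on online optimization with constraints bounds the \emph{sum} of the violations. See Mahdavi, Jin and Yang \cite{MJY} for fixed constraints, \cite{YNW,YLL} for stochastic constraints, and Sinha and Vaze \cite{SV} for adversarial constraints. Guarantees at every round have been obtained under regularity conditions. Chaudhary and Kalathil \cite{CK} treat unknown linear inequalities with a strictly feasible point, and their bounds depend on the dimension. Hutchinson and Alizadeh \cite{HA} use one constraint query per round and a lower bound on the constraint subgradients near the boundary. The set (\ref{model}) typically has no interior and need not satisfy any such condition.

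Minimizing one fixed objective over a fixed point set is the subject of Yamada's hybrid steepest descent method \cite{Yam}. Rates for variational inequality constraints are given in \cite{KY,SY} and, with noise, in \cite{JYE}. For general convex objectives those rates concern a gap function at an averaged iterate. For finding a fixed point alone, Halpern's iteration has residual ${\rm O}(1/n)$ \cite{SS,Lie}. Inexact and stochastic iterations are studied in \cite{BCP,BCo}. Closest to our stability estimate is the recent work of Lee \cite{Lee}, who shows that the dual Halpern iteration tolerates errors much better than Halpern's. Chen and Luo \cite{CL} use anchors at several scales to make stochastic gradients small. These offline methods produce one good output. Here all iterates must be good while an adversary keeps moving them.

Our method averages past iterates over all dyadic time scales. For an integer $J\ge1$ let
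\begin{equation}\label{omega}
\omega_j=\frac{2^{-j}}J\quad(1\le j\le J),\qquad \omega_0=1-\sum_{j=1}^J\omega_j .
\end{equation}
Set
\begin{equation}\label{par}
\begin{gathered}
J=\lceil\log_2(D/\delta)\rceil+6,\qquad \varepsilon=10^{-5}\delta/J^2,\qquad q=\lceil\log_2(D/\varepsilon)\rceil,\\
\ell=1+\lfloor10\nu^2\varepsilon^{-2}\ln N\rfloor,\qquad m=(q+1)\ell,\qquad W_n=W+\tfrac12\mu m(n-1),
\end{gathered}
\end{equation}
where $W=Gm/\varepsilon+G\sqrt N/D$ if $\mu=0$, and $W=Gm/\varepsilon$ if $\mu>0$. The rounds are grouped into blocks of length $m$. Each block consists of stages $0,\dots,q$ of length $\ell$. We write $\Phi_j$ for the mean feedback in stage $j$ of the current block.

\medskip
\noindent{\bf Online-MAM}: an online multiscale averaging method for (\ref{regret})--(\ref{model}).
\begin{description}
\item[Step 0] Given $u^1\in K$, set $a_0=\dots=a_J=u^1$ and $n=1$.
\item[Step 1] Set $w_n=\sum_{j=0}^J\omega_ja_j$ and $p_1=w_n$. After the $i$-th round of the block, take a subgradient $g_i$ of that round's loss at $p_i$, and set
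\[
p_{i+1}=\Pi\big(p_i-g_i/(W_n+\mu i)\big),\qquad i=1,\dots,m .
\]
\item[Step 2] In stage $0$, play $p_1,\dots,p_\ell$. Set $\zeta_1=\Pi(w_n-\Phi_0)$. The block is \emph{idle} if $\|w_n-\zeta_1\|\le75\varepsilon$, and \emph{active} otherwise.
\item[Step 3] In an idle block, play $p_{\ell+1},\dots,p_m$ and set $v_n=p_{m+1}$. In an active block, for $j=1,\dots,q$, play $\zeta_j$ throughout stage $j$ and set $\zeta_{j+1}=\Pi(w_n-\Phi_j)$; then set $v_n=\Pi(p_{m+1}-\Phi_q)$.
\item[Step 4] Replace each $a_j$ by $(1-2^{-j})a_j+2^{-j}v_n$. Increase $n$ by one and return to Step 1.
\end{description}

The method stores ${\rm O}(J)$ vectors and uses ${\rm O}(1)$ projections onto $K$ per round. Our contributions are the following.
\begin{itemize}
\item We determine the minimax regret of $\delta$-feasible algorithms up to polylogarithmic factors (Corollary \ref{minimax}). Regret ${\rm O}(\sqrt N)$ is compatible with $\delta\approx N^{-1/2}$ for exact feedback and with $\delta\approx N^{-1/6}$ for noisy feedback. Neither exponent can be improved.
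\item The cost of the constraint is additive, for convex and for strongly convex losses. The matching lower bound is one-dimensional. Up to logarithms, an unknown monotone operator in any dimension is therefore no harder than an unknown interval.
\item We prove that, in any normed space, multiscale averaging turns perturbations of size $e$ in a nonexpansive iteration into a residual of size ${\rm O}(J^2e)$, apart from the effect of the initial point (Theorem \ref{key}).
\item For Online-spADMM, the same averaging reduces the sum of squared violations from ${\rm O}(\sqrt N)$ to ${\rm O}(\log^4N)$ and bounds the violation at each round. We also show that the order $\sqrt N$ is attained by the original method.
\end{itemize}

Section 2 proves the two inequalities on which the analysis rests. Section 3 contains the upper and lower regret bounds. Section 4 treats Online-spADMM, Section 5 shows what goes wrong without averaging, and Section 6 concludes.

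\section{Key Inequalities of Online-MAM}

Put $v_s=u^1$ for $s\le0$. Steps 1 and 4 give
\begin{equation}\label{avg}
w_n=\sum_{k\ge1}b_kv_{n-k},\qquad b_k=\sum_{j=0}^J\omega_j2^{-j}(1-2^{-j})^{k-1},
\end{equation}
with $0^0=1$. Thus $b$ is a mixture of geometric laws with means $2^j$, and $b_k$ is nonincreasing in $k$. Writing $\beta(h)=\sum_{k>h}b_k$, we have
\begin{equation}\label{weights}
\sum_kkb_k=\omega_0+1\le2,\qquad \sum_kk^2b_k\le2^{J+3},\qquad \beta(2^i)\ge\frac{2^{-i}}{4J}\quad(0\le i<J).
\end{equation}
The second bound holds because a geometric law with mean $2^j$ has second moment at most $2\cdot4^j$. The third follows from $\beta(2^i)\ge\omega_{i+1}(1-2^{-i-1})^{2^i}\ge\omega_{i+1}/2$. The small mean of $b$ will control the regret, and its heavy tail will control the residual.

Our first inequality concerns any iteration of the form (\ref{avg}). The idea of bounding the distance between averaged iterates by coupling their weights comes from Bravo and Cominetti \cite{BC}; see \cite{BCP} for inexact iterations. The particular coupling used below is that of Mineka \cite{Min}.

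\begin{theorem}\label{key}
Let $C$ be a convex subset of a normed space, let $T:C\to C$ be nonexpansive, and let $J,n\ge1$. Let $v_0,\dots,v_{n-1}\in C$, put $v_s=v_0$ for $s<0$, and define $w_1,\dots,w_n$ by (\ref{avg}). Suppose that $e,\rho\ge0$ satisfy
\[
\|v_s-Tw_s\|\le e,\quad\|v_s-v_0\|\le\rho\quad(1\le s<n),\qquad \|Tw_n-v_0\|\le\rho .
\]
Then
\begin{equation}\label{keyineq}
\|w_n-Tw_n\|\le17J^2e+\frac{64J^2\rho}{n}+2^{2-J}\rho .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} For $h\ge1$, define a law $\pi_h$ on pairs $(k,k')$ of positive integers as follows. For each $i\ge1$, it gives mass $b_{i+h}/2$ to each of $(i+h,i)$ and $(i,i+h)$, and mass
\[
b_i-\tfrac12b_{i+h}-\tfrac12b_i\mathbf 1_{\{i>h\}}
\]
to $(i,i)$. The last number is nonnegative because $b$ is nonincreasing. Both marginals of $\pi_h$ equal $b$. Hence, for $1\le Q<P\le n$,
\begin{equation}\label{c1}
\|w_P-w_Q\|\le\E\|v_{P-k}-v_{Q-k'}\|,\qquad(k,k')\sim\pi_{P-Q}.
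\end{equation}
If also $P<n$, nonexpansiveness gives
\begin{equation}\label{c2}
\|v_P-v_Q\|\le2e+\|w_P-w_Q\|.
\end{equation}

Fix $1\le s<n$. Start a Markov chain at $(P_0,Q_0)=(s+1,s)$ and move it by
\[
(P,Q)\mapsto(P-k,Q-k'),\qquad (k,k')\sim\pi_{P-Q}.
\]
Stop it at the first time $\kappa$ at which $P-Q\in\{0,2^J\}$ or $Q\le0$. Then $1\le\kappa\le s$. Applying (\ref{c1}) and (\ref{c2}) alternately until time $\kappa$ yields
\begin{equation}\label{c3}
\|w_{s+1}-w_s\|\le2e\,\E\kappa+\E\|v_{P_\kappa}-v_{Q_\kappa}\|\le2e\,\E\kappa+2\rho\,\Prob(P_\kappa\ne Q_\kappa).
\end{equation}

The gap $h=P-Q$ is itself a Markov chain. It moves to $0$ and to $2h$ with probability $\beta(h)/2$ each, and otherwise stays at $h$. It therefore reaches $2^i$ with probability at most $2^{-i}$, and then spends there an expected time at most $1/\beta(2^i)$. By (\ref{weights}),
\[
\E\kappa\le\sum_{i=0}^{J-1}\frac{2^{-i}}{\beta(2^i)}\le4J^2,\qquad \Prob(P_\kappa-Q_\kappa=2^J)\le2^{-J}.
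\]
Given the past, each step of $Q$ has law $b$. Wald's identity gives $\E(s-Q_\kappa)\le2\E\kappa\le8J^2$, so $\Prob(Q_\kappa\le0)\le8J^2/s$ by Markov's inequality. Inserting these bounds in (\ref{c3}), we obtain
\[
\|w_{s+1}-w_s\|\le\Theta:=8J^2e+\frac{32J^2\rho}n+2^{1-J}\rho\qquad(n/2\le s<n).
\]

For $k\le n/2$, it follows that $\|v_{n-k}-Tw_n\|\le e+\|w_{n-k}-w_n\|\le e+k\Theta$. For $k>n/2$, we have $\|v_{n-k}-Tw_n\|\le2\rho\le k\Theta$. Averaging with the weights $b_k$ gives $\|w_n-Tw_n\|\le e+2\Theta$, which implies (\ref{keyineq}). \hfill$\Box$

\medskip
We shall apply Theorem \ref{key} to the resolvent of the variational inequality. For $w\in K$, the map $\zeta\mapsto\Pi(w-F(\zeta))$ is a $\frac12$-contraction of $K$. Denote its fixed point by $Tw$. Firm nonexpansiveness of $\Pi$ and monotonicity of $F$ give
\[
\|Tw-Tw'\|^2\le\langle Tw-Tw',\,w-w'\rangle .
\]
So $T:K\to K$ is nonexpansive. Its fixed point set is $S^*$, which is nonempty by Brouwer's theorem.

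Let $\Omega$ be the event that, in every stage completed by round $N$, the mean of the noise has norm at most $\varepsilon$. We use the inequality of Pinelis \cite[Theorem 3.5]{Pin}: a sum of $\ell$ martingale differences in a Hilbert space, each of norm at most $\nu$, has norm at least $r$ with probability at most $2\exp(-r^2/(2\ell\nu^2))$. With $r=\ell\varepsilon$ and a union bound over the stages, it gives
\begin{equation}\label{good}
\Prob(\Omega^c)\le N\cdot2N^{-5}\le N^{-3}.
\end{equation}

The second inequality describes one block. An active block approximates the resolvent and ends with an extragradient step, as in Nemirovski \cite{Nem}. Its extra loss is charged to the resulting decrease in the distance to the points of $S^*$. Garber and Kretzu \cite{GK} charge oracle calls to such a decrease in a similar way.

\begin{proposition}\label{block}
Let Assumption \ref{ass} hold, and put $d_n=\|w_n-Tw_n\|$. On $\Omega$, the following properties hold.
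\begin{itemize}
\item[(i)] Every decision $u^t$ in block $n$ satisfies $\res(u^t)\le4d_n+5\varepsilon$.
\item[(ii)] If block $n$ is completed, then $\|v_n-Tw_n\|\le154\varepsilon$.
\item[(iii)] If block $n$ is completed and $\widehat u\in S^*$, then
\begin{equation}\label{blockineq}
\begin{aligned}
2\sum_{t\in\text{\rm block }n}\big[f_t(u^t)-f_t(\widehat u)\big]\le{}&W_n\|w_n-\widehat u\|^2-(W_n+\mu m)\|v_n-\widehat u\|^2\\
&+\sum_{i=1}^m\frac{G^2}{W_n+\mu i}-2M_n .
\end{aligned}
\end{equation}
Here $M_n=(W_n+\mu m)\langle\Phi_q-F(\zeta_q),\zeta_q-\widehat u\rangle$ in an active block, and $M_n=0$ in an idle block.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.} Write $w=w_n$, $v=v_n$, $d=d_n$, $p=p_{m+1}$ and $\zeta^*=Tw$. Since $W_n\ge Gm/\varepsilon$, all $p_i$ lie within $\varepsilon$ of $w$. Hence $\|\Phi_0-F(w)\|\le3\varepsilon/2$, and
\[
\|\zeta_1-\zeta^*\|\le\|\Phi_0-F(\zeta^*)\|\le(d+3\varepsilon)/2 .
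\]
By the test in Step 2, $d\le153\varepsilon$ in an idle block and $d>49\varepsilon$ in an active block. In an active block we also have $\|\zeta_{j+1}-\zeta^*\|\le\frac12\|\zeta_j-\zeta^*\|+\varepsilon$, so
\begin{equation}\label{picard}
\|\zeta_j-\zeta^*\|\le2^{-j}d+2\varepsilon .
\end{equation}

Thus every decision of the block lies within $d+2\varepsilon$ of $\zeta^*$. The function $\res$ is $\frac52$-Lipschitz, and
\[
\res(\zeta^*)=\|\Pi(w-F(\zeta^*))-\Pi(\zeta^*-F(\zeta^*))\|\le d .
\]
This proves (i).

In an idle block, $\|v-\zeta^*\|\le\varepsilon+d\le154\varepsilon$. In an active block, (\ref{picard}) and $2^{-q}D\le\varepsilon$ give $\|\zeta_q-\zeta^*\|\le3\varepsilon$ and $\|\zeta_{q-1}-\zeta^*\|\le4\varepsilon$. So both $\Phi_q$ and $\Phi_{q-1}$ lie within $3\varepsilon$ of $F(\zeta^*)$, and $\|v-\zeta^*\|\le4\varepsilon$. This proves (ii). It also shows that, in an active block,
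\begin{equation}\label{small}
\|v-\zeta_q\|\le7\varepsilon,\quad\|\Phi_q-\Phi_{q-1}\|\le6\varepsilon,\quad\|w-\zeta_q\|\le d+3\varepsilon,\quad\|p-v\|\ge d-5\varepsilon .
\end{equation}

For (iii), let $t$ be the $i$-th round of the block. The projected gradient step satisfies
\[
2[f_t(p_i)-f_t(\widehat u)]\le\big(W_n+\mu(i-1)\big)\|p_i-\widehat u\|^2-(W_n+\mu i)\|p_{i+1}-\widehat u\|^2+\frac{G^2}{W_n+\mu i}.
\]
Summing over $i$ gives (\ref{blockineq}) with $p_i$, $p$ and $0$ in place of $u^t$, $v_n$ and $M_n$. This settles the idle case.

In an active block, $\|u^t-p_i\|\le\frac32d+3\varepsilon\le2d$. Replacing $p_i$ by $u^t$ therefore increases the left side by at most $4Gmd\le4\varepsilon d(W_n+\mu m)$. It remains to prove
\begin{equation}\label{fejer}
\|v-\widehat u\|^2\le\|p-\widehat u\|^2-4\varepsilon d-2\langle\Phi_q-F(\zeta_q),\zeta_q-\widehat u\rangle .
\end{equation}
The projection defining $v$ gives
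\[
\|v-\widehat u\|^2\le\|p-\widehat u\|^2-\|p-v\|^2-2\langle\Phi_q,v-\zeta_q\rangle-2\langle\Phi_q,\zeta_q-\widehat u\rangle .
\]
By monotonicity, $\langle F(\zeta_q),\zeta_q-\widehat u\rangle\ge\langle F(\widehat u),\zeta_q-\widehat u\rangle\ge0$. The projection defining $\zeta_q$ gives $\langle\Phi_{q-1},v-\zeta_q\rangle\ge\langle w-\zeta_q,v-\zeta_q\rangle$. Together with (\ref{small}), this yields
\[
\langle\Phi_q,v-\zeta_q\rangle\ge-7\varepsilon(d+9\varepsilon).
\]
Finally, since $d>49\varepsilon$,
\[
(d-5\varepsilon)^2-14\varepsilon(d+9\varepsilon)=d^2-24\varepsilon d-101\varepsilon^2\ge4\varepsilon d .
\]
This proves (\ref{fejer}). \hfill$\Box$

\section{Regret Analysis}

Define $H=mD/\varepsilon$. Since $q={\rm O}(J)$, there is an absolute constant $C$ such that
\begin{equation}\label{H}
H\le C\Big(J^3\,\frac D\delta+J^7\ln N\,\frac{\nu^2D}{\delta^3}\Big).
\end{equation}

\subsection{Constraint violation and objective regret}

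\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\{u^t\}$ be generated by Online-MAM from any $u^1\in K$.
\begin{itemize}
\item[(i)] With probability at least $1-N^{-3}$, we have $\res(u^t)\le\delta$ for all $H<t\le N$. If $u^1\in S^*$, the same holds for all $1\le t\le N$.
\item[(ii)] The objective regret satisfies
\[
\E\,\reg_N\le6GDH+\begin{cases}7GD\sqrt N,&\mu=0,\\[2pt] G^2(1+\ln N)/\mu,&\mu>0.\end{cases}
\]
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} (i) We work on $\Omega$. By Proposition \ref{block}(ii), Theorem \ref{key} applies with $e=154\varepsilon$. A round $t>H$ lies in a block $n>D/\varepsilon$, and we take $\rho=D$. If $u^1\in S^*$, then $Tu^1=u^1$, and induction gives $\|v_s-u^1\|\le se$ and $\|Tw_n-u^1\|\le ne$. In that case we take $\rho=\min\{D,ne\}$, for any $n$. In both cases $\rho\le D$ and $\rho/n\le e$. Hence
\[
d_n\le81\cdot154\,J^2\varepsilon+2^{2-J}D\le\delta/8+\delta/16 .
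\]
Proposition \ref{block}(i) and (\ref{good}) now give (i).

(ii) Let $\widehat u$ attain the minimum in (\ref{regret}), and let $\bar n=\lfloor N/m\rfloor$. As in the analysis of mixing past posteriors \cite{BW}, we apply convexity to (\ref{avg}) and exchange the sums:
\[
\sum_{n=1}^{\bar n}W_n\|w_n-\widehat u\|^2\le\sum_{s=1}^{\bar n}\Big(\sum_kb_kW_{s+k}\Big)\|v_s-\widehat u\|^2+D^2\sum_kb_k\sum_{n=1}^kW_n .
\]
By (\ref{weights}), $\sum_kb_kW_{s+k}\le W_s+\mu m$. Using also $\mu D\le G$, we get
\[
\sum_kb_k\sum_{n=1}^kW_n\le2W+\mu m2^{J+1}\le2W+256Gm/\delta\le3W .
\]
Now sum (\ref{blockineq}) over $n\le\bar n$. The terms $\|v_s-\widehat u\|^2$ receive nonpositive coefficients. We have $W_n+\mu i\ge W+\mu t/2$ for $t=(n-1)m+i$, and an incomplete last block costs at most $GDm\le WD^2$. With $M=\sum_{n\le\bar n}M_n$, we obtain on $\Omega$
\begin{equation}\label{path}
\reg_N\le\frac52WD^2+\sum_{t=1}^N\frac{G^2}{2W+\mu t}-M .
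\end{equation}

The type of a block and the point $\zeta_q$ are determined before stage $q$ begins. So the $M_n$ are martingale differences. Since $\nu^2/\ell\le\varepsilon^2$,
\[
\E M=0,\qquad \E M^2\le N(W+\mu N)^2D^2\varepsilon^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{good}),
\[
-\E[M\mathbf 1_\Omega]=\E[M\mathbf 1_{\Omega^c}]\le(W/N+\mu)D\varepsilon\le2WD^2 .
\]
On $\Omega^c$ the regret is at most $GDN$, which contributes at most $WD^2$ to the expectation. Hence (\ref{path}) gives
\[
\E\,\reg_N\le6WD^2+\sum_{t=1}^N\frac{G^2}{2W+\mu t}.
\]
Inserting the value of $W$ proves (ii). \hfill$\Box$

\subsection{Lower bounds}

A player who must not overshoot an unknown boundary has to approach it slowly. A similar effect drives the lower bounds for bandits with monotone arm sequences \cite{Chen}.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. For every $\mu\in[0,G/D]$ and every $\delta$-feasible algorithm, there is an instance satisfying Assumption \ref{ass}, with $K=[0,D]$ and $u^1=0\in S^*$, on which
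\[
\E\,\reg_N\ge c_0\,GD\min\Big\{N,\ \frac D\delta+\frac{\nu^2D}{\delta^3}\Big\}.
\]
\end{theorem}

\noindent{\bf Proof.} Take $f_t(u)=-Gu+\mu u^2/2$ in every round. For $\theta\in[0,D]$, let $F_\theta(u)=\frac12\max\{u-\theta,0\}$. Then $S^*=[0,\theta]$ and $\res=F_\theta$.

Put $L=\lfloor\nu^2/(32\delta^2)\rfloor$. If $L=0$, the feedback is exact. If $L\ge1$, the feedback at a point $u$ with $F_\theta(u)\le\delta$ takes the values $\pm\nu/2$ with mean $F_\theta(u)$, and it is exact elsewhere. The noise is bounded by $\nu$. Let $\Prob_\theta$ denote the law of the run.

Let $n=\lfloor D/(4\delta)\rfloor$ and $\theta_j=2j\delta$ for $0\le j\le n$. Let $t_j$ be the first round with $u^t>\theta_j$, and set $t_j=N+1$ if there is none. For $j<n$, consider the event
\[
\mathcal E_j=\{t_{j+1}\le\min(t_j+L,N)\}.
\]
Under $\theta_j$, this event implies a residual larger than $\delta$. Thus $\Prob_{\theta_j}(\mathcal E_j)\le1/4$.

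The event $\mathcal E_j$ is determined by the internal randomness of the algorithm and the feedback received before round $\min(t_{j+1},t_j+L,N)$. Before round $t_j$, the feedback laws under $\Prob_D$ and $\Prob_{\theta_j}$ agree. There are at most $L$ further rounds, and in each of them $F_{\theta_j}(u^t)\le\delta$. Each such round contributes at most
\[
-\tfrac12\ln(1-4\delta^2/\nu^2)\le4\delta^2/\nu^2
\]
to the Kullback--Leibler divergence of the first law from the second. The total is at most $1/8$. Pinsker's inequality gives $\Prob_D(\mathcal E_j)\le1/2$.

By Markov's inequality, with $\Prob_D$-probability at least $1/3$, at least $n/4$ of the events $\mathcal E_j$ fail. In that case
\[
t_n-1\ge\min\{N,\ n(L+1)/4\}.
\]
For $\theta=D$, the best point is $D$ and every round has nonnegative regret. Before round $t_n$ we have $u^t\le D/2$, which costs at least $GD/8$ per round. Since $n\ge D/(8\delta)$ and $L+1\ge(1+\nu^2/\delta^2)/33$, the result follows. \hfill$\Box$

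\medskip
Let $\mathcal R(N,\delta,\nu)$ be the infimum, over all $\delta$-feasible algorithms, of the worst expected regret. The worst case is taken over all dimensions and all instances with $\mu=0$ and $u^1\in S^*$.

\begin{corollary}\label{minimax}
There are absolute constants $c_1,C_1>0$ such that, with $J$ as in (\ref{par}),
\[
c_1\min\Big\{N,\sqrt N+\frac D\delta+\frac{\nu^2D}{\delta^3}\Big\}\le\frac{\mathcal R(N,\delta,\nu)}{GD}\le C_1\min\Big\{N,\sqrt N+J^3\frac D\delta+J^7\ln N\,\frac{\nu^2D}{\delta^3}\Big\}.
\]
In particular, for fixed $G,D,\nu$, the following statements hold for regret ${\rm O}(\sqrt N)$.
\begin{itemize}
\item[(i)] If $\nu=0$, it is attainable with $\delta=N^{-1/2}(\ln N)^3$ and impossible with $\delta={\rm o}(N^{-1/2})$.
\item[(ii)] If $\nu>0$, it is attainable with $\delta=N^{-1/6}(\ln N)^{8/3}$ and impossible with $\delta={\rm o}(N^{-1/6})$.
\end{itemize}
\end{corollary}

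\noindent{\bf Proof.} The upper bound follows from Theorem \ref{main}, (\ref{H}) and the trivial bound $GDN$. For $F=0$ on $[0,D]$, the losses $\pm Gu$ with independent random signs force expected regret of order $GD\sqrt N$. Combining this with Theorem \ref{lower} gives the lower bound. \hfill$\Box$

\medskip
The term $D/\delta$ is not caused by tying the feedback to the decision. It remains when $F$ is linear and may be evaluated anywhere.

\begin{proposition}\label{free}
Let $\mu=\nu=0$ and $\delta\le D/64$. Suppose that, after each decision, an algorithm evaluates $F$ at $r$ points of its choice. If it is $\delta$-feasible for all linear $F$ in all dimensions, then on some such instance
\[
\E\,\reg_N\ge\frac{GD}{10}\min\Big\{N,\frac D{128r\delta}\Big\}.
\]
\end{proposition}

\noindent{\bf Proof.} See Appendix A. \hfill$\Box$

\section{Averaging in Online-spADMM}

When a nonexpansive splitting step is available exactly, no blocks or tests are needed. We show this for the composite problem of \cite{ZXWZ}, with losses $f_k(x)+g(z)$ and constraint $Ax+Bz=c$. Here each $f_k$ is convex and $G$-Lipschitz, and $g\ge0$ is proper, closed and convex. The function $g$ may take the value $+\infty$. No domain is assumed bounded, and no Lagrange multiplier is assumed to exist.

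Fix a penalty $\sigma>0$, a dual step-length $\tau\in(0,1]$, and self-adjoint operators $\cS\succeq I$ and $\cT\succeq0$ with $\cT+B^*B\succ0$. Write $w=(x,z,\lambda)$, where $\sigma\lambda$ is the multiplier. One semi-proximal step with loss $f$ is the map $\Gamma_f(w)=(x^+,z^+,\lambda^+)$ given by
\begin{equation}\label{admm}
\begin{aligned}
x^+&=\arg\min_{x'}\ \sigma^{-1}f(x')+\langle\lambda,Ax'\rangle+\tfrac12\|Ax'+Bz-c\|^2+\tfrac12\|x'-x\|_\cS^2,\\
z^+&=\arg\min_{z'}\ \sigma^{-1}g(z')+\langle\lambda,Bz'\rangle+\tfrac12\|Ax^++Bz'-c\|^2+\tfrac12\|z'-z\|_\cT^2,\\
\lambda^+&=\lambda+\tau(Ax^++Bz^+-c).
\end{aligned}
\end{equation}
Online-spADMM is the iteration $w^{k+1}=\Gamma_{f_k}(w^k)$. We replace it by
\begin{equation}\label{admmavg}
v^k=\Gamma_{f_k}(w^k),\qquad w^{k}=\sum_{j\ge1}b_jv^{k-j},\qquad v^s=w^1\quad(s\le0),
\end{equation}
with $J=\lceil\log_2N\rceil$ and $z^1\in{\rm dom}\,g$. At round $k$ we play the components $(x^k,z^k)$ of $w^k$. The average is maintained with $J+1$ anchors, as in Step 4. Define
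\[
\|w\|_\cM^2=\|x\|_\cS^2+\|z\|_{\cT+B^*B}^2+\tau^{-1}\|\lambda\|^2 .
\]
The next lemma collects standard estimates; compare \cite[Appendix A]{ZXWZ}.

\begin{lemma}\label{admmlemma}
Let $\widehat w=(\widehat x,\widehat z,0)$ with $A\widehat x+B\widehat z=c$ and $\widehat z\in{\rm dom}\,g$. For every convex $G$-Lipschitz $f$,
\begin{equation}\label{onestep}
\frac2\sigma\big[f(x^+)+g(z^+)-f(\widehat x)-g(\widehat z)\big]\le\|w-\widehat w\|_\cM^2-\|\Gamma_f(w)-\widehat w\|_\cM^2-\|x^+-x\|_\cS^2 .
\end{equation}
Moreover, the step $\Gamma_0$ with zero loss is nonexpansive in $\|\cdot\|_\cM$, and $\|\Gamma_f(w)-\Gamma_0(w)\|_\cM\le G/\sigma$.
\end{lemma}

\noindent{\bf Proof.} Consider first any pair $(w,w^+)$ with $\lambda^+=\lambda+\tau r$, where $r=Ax^++Bz^+$. Put $\Delta x=x^+-x$, $\Delta z=z^+-z$, and
\[
s_x=-A^*(\lambda+r-B\Delta z)-\cS\Delta x,\qquad s_z=-B^*(\lambda+r)-\cT\Delta z .
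\]
Expanding the squares gives
\begin{equation}\label{identity}
\begin{aligned}
2\langle s_x,x^+\rangle+2\langle s_z,z^+\rangle={}&\|w\|_\cM^2-\|w^+\|_\cM^2-\|\Delta x\|_\cS^2\\
&-\|\Delta z\|_\cT^2-\|r-B\Delta z\|^2-(1-\tau)\|r\|^2 .
\end{aligned}
\end{equation}

For the pair $(w-\widehat w,\Gamma_f(w)-\widehat w)$, the optimality conditions of (\ref{admm}) say that $\sigma s_x$ and $\sigma s_z$ are subgradients of $f$ and $g$ at the new points. This gives (\ref{onestep}).

For the pair $(w-w',\Gamma_0(w)-\Gamma_0(w'))$, the left side of (\ref{identity}) is nonnegative by monotonicity of $\partial g$. This gives nonexpansiveness.

For the pair $(0,h)$ with $h=\Gamma_f(w)-\Gamma_0(w)$, the left side is at least $-2G\|h_x\|/\sigma$, where $h_x$ is the first component of $h$. Therefore $\|h\|_\cM^2\le2G\|h_x\|/\sigma-\|h_x\|^2\le G^2/\sigma^2$. \hfill$\Box$

\begin{theor}\end{theor}
\begin{theorem}\label{admmthm}
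Let $\{w^k\}$ be generated by (\ref{admmavg}). Let $\widehat w$ be as in Lemma \ref{admmlemma}, and put $D_0=\|w^1-\widehat w\|_\cM$.
\begin{itemize}
\item[(i)] The objective regret satisfies
\[
\sum_{k=1}^N\big[f_k(x^k)+g(z^k)-f_k(\widehat x)-g(\widehat z)\big]\le\sigma D_0^2+\frac{G^2N}{2\sigma}+2g(z^1).
\]
\item[(ii)] At every round $k\le N$,
\[
\|Ax^k+Bz^k-c\|\le153\big(1+\|A\|+\tau^{-1/2}\big)J^2\Big(\frac{D_0+1}k+\frac{G+g(\widehat z)}\sigma\Big).
\]
\end{itemize}
For $\sigma=\sqrt N$, the regret is ${\rm O}(\sqrt N)$ and $\sum_{k\le N}\|Ax^k+Bz^k-c\|^2={\rm O}(\log^4N)$.
\end{theorem}

\noindent{\bf Proof.} Write $v^k=(\tilde x^k,\tilde z^k,\tilde\lambda^k)$. By Lipschitz continuity,
\[
f_k(x^k)\le f_k(\tilde x^k)+\frac\sigma2\|\tilde x^k-x^k\|_\cS^2+\frac{G^2}{2\sigma}.
\]
For every nonnegative convex function $\varphi$, the averaging in (\ref{admmavg}) and the first bound in (\ref{weights}) give
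\[
\sum_{k=1}^N\varphi(w^k)\le\sum_{k=1}^N\varphi(v^k)+2\varphi(w^1).
\]
Sum (\ref{onestep}) over $k$, and use this inequality with $\varphi(w)=g(z)$ and with $\varphi(w)=\|w-\widehat w\|_\cM^2$. This proves (i).

Taking $f=0$ in (\ref{onestep}) gives $\|\Gamma_0(w)-\widehat w\|_\cM^2\le\|w-\widehat w\|_\cM^2+2g(\widehat z)/\sigma$. By induction and Lemma \ref{admmlemma}, the point $\Gamma_0(w^k)$ and all $v^s$ with $s\le k$ lie within distance
\[
\rho_k=\sqrt{D_0^2+2kg(\widehat z)/\sigma}+\frac{kG}\sigma\le D_0+1+\frac{k\,(G+g(\widehat z))}\sigma
\]
of $\widehat w$. Apply Theorem \ref{key} with $T=\Gamma_0$, $e=G/\sigma$ and $\rho=2\rho_k$. Since $2^{-J}\le1/k$, it gives
\[
\|w^k-\Gamma_0(w^k)\|_\cM\le17J^2G/\sigma+136J^2\rho_k/k .
\]
The multiplier update in (\ref{admm}) shows that, for every $w$,
\[
Ax+Bz-c=\tau^{-1}(\lambda^+-\lambda)-A(x^+-x)-B(z^+-z).
\]
With $f=0$, the right side has norm at most $(\tau^{-1/2}+\|A\|+1)\|w-\Gamma_0(w)\|_\cM$. This proves (ii). \hfill$\Box$

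\section{An Example of Resonance}

We now show that the gain in Theorem \ref{admmthm} comes from the change of method and cannot be obtained by a sharper analysis of Online-spADMM. Take scalar variables with
\[
A=a=N^{-1/4},\quad B=1,\quad c=0,\quad \cS=1,\quad\cT=0,\quad\tau=1,\quad\sigma=\sqrt N .
\]
Let $g$ be the indicator function of $\{0\}$. Let $f_k(x)=-x\cos(k\theta)$ with $\theta=\arctan a$, and start at the origin.

For the iteration $w^{k+1}=\Gamma_{f_k}(w^k)$ we have $z^k=0$. The complex numbers $\chi^k=x^k+{\rm i}\lambda^k$ satisfy
\[
(1-{\rm i}a)\chi^{k+1}=\chi^k+\sigma^{-1}\cos(k\theta).
\]
With $\gamma=(1+a^2)^{-1/2}$, the solution is
\[
\chi^{k+1}=\frac{{\rm e}^{{\rm i}(k+1)\theta}}{2\sigma}\Big(\frac{\gamma(1-\gamma^k)}{1-\gamma}+\sum_{j=1}^k\gamma^{k+1-j}{\rm e}^{-2{\rm i}j\theta}\Big).
\]
As $N\to\infty$, we have $1-\gamma\sim1/(2\sigma)$, and the last geometric sum is ${\rm O}(1/a)$. The iterates are therefore uniformly bounded, so the assumptions of \cite{ZXWZ} hold with constants independent of $N$. Moreover, $x^k=\cos(k\theta)+{\rm o}(1)$ uniformly for $N/2\le k\le N$. Hence
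\[
\sum_{k=1}^N|Ax^k+Bz^k-c|^2\ge\big(\tfrac14-{\rm o}(1)\big)\sqrt N ,
\]
and the violation is of order $N^{-1/4}$ in a constant fraction of the rounds. On the same instances, Theorem \ref{admmthm} bounds the sum by ${\rm O}(\log^4N)$ for the averaged method.

The cause is resonance. A splitting step can rotate by an angle $\theta$ while contracting by only about $\theta^2/2$, and the losses can push at exactly that frequency. The anchors add damping at every time scale.

\section{Conclusions}

We have determined, up to polylogarithmic factors, the regret needed to stay within $\delta$ of an unknown monotone equilibrium constraint at every round. The cost is additive, independent of the dimension, and requires no constraint qualification. The averaging behind this result also improves Online-spADMM without adding any subproblem.

Several points remain open. We have not determined the exact logarithmic factors, and the numerical constants in (\ref{par}) are not tuned for computation. The lower bound $\nu^2D/\delta^3$ uses the fact that $F$ is observed only at the decisions; we do not know the minimax regret when noisy evaluations can be made elsewhere. Finally, Theorem \ref{admmthm} covers $\tau\le1$, and not the whole range up to the golden ratio allowed in \cite{ZXWZ}.

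\bigskip
\noindent{\bf Appendix A. Proof of Proposition \ref{free}.} We use a randomly rotated chain of linear constraints. Chains of this kind are standard in offline lower bounds \cite{OX}.

Let $L=\lfloor D/(64\delta)\rfloor$, and let $U_1,\dots,U_L$ be independent, uniformly distributed orthogonal $d\times d$ matrices. Write $u=(x,y)$ with $x=(x_0,\dots,x_L)$ and $y=(y_1,\dots,y_L)$, all blocks lying in $\mathbb R^d$. Define
\[
(Ex)_1=\tfrac14\big(L^{-1/2}U_1x_0-x_1\big),\qquad(Ex)_i=\tfrac14(U_ix_{i-1}-x_i)\quad(2\le i\le L).
\]
Let $F(u)=(E^*y,-Ex)$, and let $K$ be the ball of radius $D/2$ about $u^1=0$. Then $F$ is skew-adjoint with norm at most $\frac12$. Since $F(u)\perp u$ and $\Pi$ scales $u-F(u)$ by a factor of at least $\frac12$, we have $\res(u)\ge\|Ex\|/2$.

Fix a unit vector $e_0$ and put $e_i=U_ie_{i-1}$. Summing the numbers $\langle e_i,(Ex)_i\rangle$ and applying the Cauchy--Schwarz inequality gives
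\begin{equation}\label{tele}
\langle e_0,x_0\rangle\le8L\res(u)+\sqrt L\,|\langle e_L,x_L\rangle| .\tag{A.1}
\end{equation}
Let $f_t(u)=-G\langle e_0,x_0\rangle$ for $t\le\lceil L/r\rceil$, and $f_t=0$ afterwards. The decisions in those first rounds depend on at most $L-1$ evaluations.

An evaluation of $F$ can be computed by applying each $U_i$ and each $U_i^*$ to one vector. Give all these products to the algorithm. Let $\mathcal G_j$ be its information after $j$ evaluations, including its internal randomness. Let $V_i^j$ be the span of the vectors to which $U_i$ has been applied and of those returned by $U_i^*$. Its dimension is at most $2j$. Given $\mathcal G_j$, the matrices $U_i$ are independent, and each is uniform among the orthogonal matrices with its known restriction to $V_i^j$.

Let $j<L$, and let $V$ be a subspace of dimension at most $2L$ determined by $\mathcal G_j$ and the matrices other than $U_i$. Condition on these data, which also determine $e_{i-1}$. The component of $e_{i-1}$ orthogonal to $V_i^j$ is mapped by $U_i$ in a uniformly random direction of a space of dimension at least $d-2L$. Writing $P_V$ for the projection onto $V$, we obtain
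\begin{equation}\label{hide}
\E\|P_Ve_i\|\le\E\|P_{V_i^j}e_{i-1}\|+\alpha,\qquad\alpha=\sqrt{2L/(d-2L)} .\tag{A.2}
\end{equation}
The choice $V=V_{i+1}^{j+1}$ is admissible, and $V_i^0=\{0\}$. Induction gives $\E\|P_{V_{i+1}^j}e_i\|\le j\alpha$ for $j\le i<L$. Now take $i=L$ and $V={\rm span}\{x_L^t\}$ in (\ref{hide}). This gives $\E|\langle e_L,x_L^t\rangle|\le DL\alpha$ for $t\le\lceil L/r\rceil$.

We use (\ref{tele}) when $\res(u^t)\le\delta$. On the remaining event, which has probability at most $1/4$, we use $\|x_0^t\|\le D/2$. Then
\[
\E\langle e_0,x_0^t\rangle\le D/8+D/8+DL^{3/2}\alpha .
\]
On the other hand, the point with $y=0$ and
\[
x=\frac D{2\sqrt2}\big(e_0,\ L^{-1/2}e_1,\dots,L^{-1/2}e_L\big)
\]
lies in $S^*$. Since $1/(2\sqrt2)-1/4>1/10$, each of the first $\min\{N,\lceil L/r\rceil\}$ rounds has expected regret at least $GD/10$ once $d$ is large. The resulting total is attained for some fixed choice of the $U_i$, and $L\ge D/(128\delta)$. \hfill$\Box$

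\end{document}
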